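\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm,algpseudocode,tcolorbox}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{The Violation That Cancellation Can Hide:\\ An Optimal Corruption Measure for Constrained MABs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a constrained \emph{multi-armed bandit} (MAB) with adversarial losses and noisy, time-varying constraints. Known bounds on the \emph{positive} violation grow with a corruption level $C$, the total distance of the mean constraint vectors from a fixed vector. We ask for the smallest quantity that can replace $C$. The answer is the \emph{masking level} $M$: the largest violation that cancellation can hide when the rounds are split into groups and each group is served by one strategy. It always holds that $M\le C$. When a fixed constraint is rescaled adversarially, $M=0$ although $C$ may be linear in $T$. For $K$ arms, $m$ constraints and Slater margin $\rho$, we give a bandit algorithm with positive violation $M+\Ot(K\sqrt T)$ and regret $\Ot(\sqrt{KT})+2mM/\rho$. It knows none of $M$, $C$ and $\rho$. Conversely, for \emph{every} list of constraint vectors, every algorithm has regret or violation $\Omega(\rho M/K)$ on some reordering of the list. Moreover, the coefficient one on $M$ is exact among algorithms that, like ours, have low regret on each interval where the constraint is nearly stationary: for fixed $K$ and $\rho>0$, some reordering forces violation $M-\Ot(T^{1/4}\sqrt M)$.
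\end{abstract}

\section{Introduction}

In a constrained MAB, a learner competes with the best fixed strategy that satisfies some unknown constraints on average, while keeping its own violation small. When the constraints change arbitrarily, the two goals are incompatible~\citep{mannor}. Best-of-both-worlds algorithms~\citep{bernasconi,chiefari} therefore weaken both goals in the adversarial regime. They compete with a fraction of the optimum, and they let slack in one round cancel violation in another.

Stradi, Kalupahana, Castiglioni, Marchesi and Gatti~\citep{truly} keep the full benchmark and forbid cancellation. In exchange, their bounds depend on a corruption level $C$, the total distance of the mean constraint vectors from the closest fixed vector. With adversarial losses, they obtain $\Ot(\sqrt T+C)$ positive violation. Their regret is $\Ot(\sqrt T+C)$ under full feedback and $\Ot(\sqrt T+C\sqrt T)$ under bandit feedback.

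Not everything counted by $C$ is harmful. Suppose that the mean constraint at round $t$ is $s_th$, where $h$ is fixed and $s_t\in[1/2,1]$ is arbitrary. This happens to a return-on-investment constraint when traffic volume fluctuates. The feasible set never moves, yet $C$ can be linear in $T$, and then all the bounds above are vacuous. One could modify $C$ to cover this example, but other harmless changes might remain. A worst-case lower bound in terms of $C$ cannot settle the matter, since it concerns only the hardest sequences with a given $C$. We therefore ask:

\begin{tcolorbox}[colback=blue!5,colframe=blue!60,boxrule=0.8pt]
\centering\emph{Is there a smallest measure of constraint non-stationarity that controls the positive violation, and can a bandit algorithm attain it?}
\end{tcolorbox}

We consider measures that, like $C$, treat each constraint separately and ignore the order of the rounds. Among them, the answer to both parts is yes.

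\subsection{Original Contribution}

Section~\ref{sec:warm} defines the \emph{masking level} $M$. Split the rounds into groups, give each group one strategy, and count the violation that is cancelled by slack within the same group. Then $M$ is the largest possible count.

\paragraph{Upper bound} In Section~\ref{sec:upper}, we give a bandit algorithm that, with high probability, attains
\[
V_T\le\min\big\{M+\Ot(K\sqrt T),\ C+\Ot(\sqrt{KT})\big\},\qquad R_T\le\Ot(\sqrt{KT})+\frac{2mM}{\rho}.
\]
The violation bound also holds on every interval, with the masking level of that interval. When $M=0$, no strictly feasible strategy is needed. The main step is a dual description of $M$ with convex level sets. After the learner's strategy is decomposed along the edges of the simplex, this description reduces the problem to polynomially many threshold tests.

\paragraph{Lower bounds} In Section~\ref{sec:lower}, we fix an arbitrary list of constraint vectors and let the adversary choose their order and the losses. Every algorithm has $\E[V_T+2R_T]\ge\rho M/(4K)$ on some such instance, even if it knows the list and has full feedback. Thus, for one constraint and fixed $K$ and $\rho>0$, sublinear regret and violation are attainable on all reorderings \emph{if and only if} $M=o(T)$. For algorithms with a regret guarantee on every interval, we prove the sharp bound $\E V_T\ge M-\Ot(T^{1/4}\sqrt M)$.

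\paragraph{Comparison with the state-of-the-art}
\begin{itemize}
\item Under bandit feedback, \citep{truly} obtains violation $\Ot(K\sqrt T+KC)$ and regret $\Ot(K\sqrt T+C\sqrt T/\rho)$, assuming a strictly feasible \emph{arm}. We replace $\Ot(KC)$ with $M$ and $C\sqrt T$ with $mM$, and a mixed strategy may provide the margin. As a by-product, for fixed $K$, $m$ and $\rho$, the polynomial gap between bandit and full feedback conjectured there does not occur once logarithmic factors are allowed in the violation. Our regret bound can be the weaker one when $m$ is very large.
\item The bounds of \citep{lunghi} also charge for changes in the losses. Those of \citep{bernasconi,chiefari} control positive violation only for stochastic constraints.
\item Aggarwal~\citep{aggarwal} shows that, with noisy constraints, regret and positive violation cannot both be sublinear in the worst case, because a randomly moving mean can look like noise. Our lower bounds use this idea and determine its cost for every list of constraint vectors.
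\end{itemize}
Appendix~\ref{app:related} discusses further work and credits the tools that we use.

\section{Preliminaries}

We use the model of \citep{truly}, with $K\ge2$ arms, $m$ constraints and $T\ge2$ rounds. Let $\Delta_K$ be the simplex, with vertices $e_1,\dots,e_K$, and let $\mathcal Z:=[0,1]^K\times([-1,1]^K)^m$. We write $[y]^+:=\max\{y,0\}$ and $[y]^-:=\max\{-y,0\}$. Round $t$ proceeds as follows.
\begin{enumerate}
\item The adversary, who knows everything drawn and played in earlier rounds, chooses the distribution of an outcome $o_t=(\ell_t,g_{t,1},\dots,g_{t,m})\in\mathcal Z$. Its mean is $\bar o_t=(\bar\ell_t,\bar g_{t,1},\dots,\bar g_{t,m})$.
\item Using its past observations and fresh randomness, the learner picks $x_t\in\Delta_K$ and draws $a_t\sim x_t$.
\item The learner sees only $\ell_t(a_t)$ and $g_{t,i}(a_t)$ for $i\in[m]$.
\end{enumerate}
The corruption level is $C:=\max_iC_i$, where $C_i:=\min_{h\in[-1,1]^K}\sum_t\|\bar g_{t,i}-h\|_1$. The margin is $\rho:=\max_{x\in\Delta_K}\min_{t,i}(-\bar g_{t,i}^\top x)$, and $x^\diamond$ denotes a maximizer.

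\begin{assumption}\label{ass}
Some strategy is feasible in every round, that is, $\rho\ge0$.
\end{assumption}

This assumption is in force throughout. Against an adaptive adversary, all these quantities are evaluated on the realized sequence of means.

\subsection{Performance Metrics}

Let $x^*$ minimize $\sum_t\bar\ell_t^\top x$ over the strategies with $\sum_t\bar g_{t,i}^\top x\le0$ for all $i$. The regret and the positive violation are
\[
R_T:=\sum_{t=1}^T\big(\ell_t(a_t)-\bar\ell_t^\top x^*\big),\qquad V_T:=\max_{i\in[m]}\sum_{t=1}^T[\bar g_{t,i}^\top x_t]^+ .
\]
For an interval $I\subseteq[T]$ and a strategy $u$, we also use
\[
R_I(u):=\sum_{t\in I}\bar\ell_t^\top(x_t-u),\qquad V_{I,i}:=\sum_{t\in I}[\bar g_{t,i}^\top x_t]^+,\qquad D_I(u):=\sum_{t\in I}\max_i[\bar g_{t,i}^\top u]^+ .
\]

\section{Warm-Up: How Much Violation Can Be Hidden?}\label{sec:warm}

Suppose that a learner plays $u$ on a group of rounds. It can estimate the signed sum of its constraint values, but noise prevents it from estimating the sum of their positive parts. The following definition measures what it can miss.

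Let $G=(g_t)_{t\in I}$ be a finite list of vectors in $[-1,1]^K$. For weights $\pi\in[0,1]^I$ and $u\in\Delta_K$, set
\[
P(\pi,u):=\sum_t\pi(t)[g_t^\top u]^+,\quad N(\pi,u):=\sum_t\pi(t)[g_t^\top u]^-,\quad c(\pi,u):=\min\{P(\pi,u),N(\pi,u)\}.
\]
Since $c=P-[P-N]^+$, the quantity $c$ is the part of the positive violation that cancellation removes.

\begin{definition}[Masking level]
A \emph{plan} is a finite family $(\pi_j,u_j)_j$ with $\sum_j\pi_j(t)\le1$ for all $t$. Its \emph{value} is $\sum_jc(\pi_j,u_j)$. The masking level $M(G)$ is the supremum of the values of all plans. For an instance, let $M_i(I):=M\big((\bar g_{t,i})_{t\in I}\big)$, $M_i:=M_i([T])$ and $M:=\max_iM_i$.
\end{definition}

Thus $M(G)=0$ exactly when no strategy is strictly infeasible in one round and strictly feasible in another.

\begin{lemma}\label{lem:basic}
(i) For all $h\in\mathbb R^K$ and $s_t\ge0$, it holds that $M(G)\le\sum_t\|g_t-s_th\|_\infty$. In particular, $M_i\le C_i$.

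(ii) If $\sum_tg_t^\top u\le0$, then $\sum_t[g_t^\top u]^+\le M(G)$.
\end{lemma}

For example, let $g_t=s_t\cdot(-1,1)$, with $s_t=1$ in half of the rounds and $s_t=1/2$ in the others. Then $\rho=1/2$, $C=T/2$ and $M=0$.

Several groups can hide much more than one. Let arm $1$ always have value $-1$. Let each other arm have value $1$ in $n$ rounds, value $-1$ in $n$ rounds, and value $0$ otherwise, with disjoint sets of rounds for different arms. A single strategy hides at most $n$, whereas $M\ge(K-1)n$.

\subsection{A Dual Description With Convex Level Sets}

The next lemma bounds the positive violation by a \emph{signed} violation, weighted by a function of the strategy, plus $M(G)$.

\begin{lemma}\label{lem:dual}
Let $\mathcal Y$ be a finite family of strategies. There are numbers $\phi_t\ge0$ with $\sum_t\phi_t\le M(G)$, and a function $f:\Delta_K\to[0,1]$ whose sets $\{f\le\tau\}$ are all convex, such that
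\[
[g_t^\top u]^+\le\phi_t+f(u)\,g_t^\top u\qquad\forall t\in I,\ u\in\mathcal Y.
\]
\end{lemma}

The function $f$ depends on the whole unknown list, so the learner must control all candidates at once. There are too many convex subsets of $\Delta_K$ to test each one. On an \emph{edge} of $\Delta_K$, however, a convex set is an interval. Moreover, a strategy that satisfies one linear constraint is a mixture of points on edges that satisfy it too. The algorithm combines these two facts, with a separate mixture for each constraint.

\section{Learning With Bandit Feedback by Testing Along Edges}\label{sec:upper}

Fix $\delta\in(0,1)$ and set
\begin{gather*}
L:=2\ln\frac{15mK^2T^3}{\delta},\qquad \gamma:=\sqrt{\frac{40L}{KT}},\qquad B:=\gamma KT+\frac{40L}{\gamma}=2\sqrt{40KTL},\\
\beta_1:=\min\Big\{\frac14,\ K\sqrt{\frac{L}{8T}}\Big\},\qquad\beta_2:=\sqrt{\frac{KL}{8T}}.
\end{gather*}
We assume $T\ge40KL$, so that $\gamma K\le1$ and $\beta_2\le1/4$. Otherwise $B>2T$, and both theorems of this section hold for any algorithm.

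\subsection{Algorithm}

In each round, the algorithm forecasts the outcome and plays a regularized best response. The forecast is chosen to have little bias in each of a list of directions, called tests.

\paragraph{The response} Given a forecast $z=(z_0,\dots,z_m)\in\mathcal Z$ and a penalty $\Lambda\ge1$, let
\begin{equation}\label{eq:response}
x:=\operatorname*{argmin}_{y\in\Delta_K}\Big\{z_0^\top y+\Lambda\max_{i\in[m]}[z_i^\top y]^+-\Lambda\gamma\sum_a\ln y(a)\Big\},\qquad v:=\max_{i\in[m]}[z_i^\top x]^+ .
\end{equation}

\begin{lemma}\label{lem:kkt}
There is $\lambda\in\mathbb R_{\ge0}^m$ with $\|\lambda\|_1\le\Lambda$, and with $\|\lambda\|_1=\Lambda$ if $v>0$, such that every arm $b$ satisfies
\[
z_0^\top(x-e_b)-\sum_{i\in[m]}\lambda_iz_i(b)=\Lambda\Big(\gamma K-\frac{\gamma}{x(b)}-v\Big)\qquad\text{and}\qquad x(b)\ge\frac\gamma3 .
\]
\end{lemma}

\paragraph{The edge decomposition} Place $T+1$ equally spaced points on each edge of $\Delta_K$, endpoints included, and let $\mathcal Y$ be the disjoint union of these grids. A \emph{tail} is a nonempty initial or final segment of one grid.

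For each $i\in[m]$, the response $x$ lies in the polytope $\{y\in\Delta_K:z_i^\top y\le v\}$, whose vertices lie on edges of $\Delta_K$. Write $x=\sum_kw_{i,k}y_{i,k}$ as a convex combination of these vertices. For each $y_{i,k}$, choose an edge containing it, and let $\tilde y_{i,k}\in\mathcal Y$ be a nearest grid point on that edge. Then
\begin{equation}\label{eq:edge}
z_i^\top y_{i,k}\le v,\qquad\|y_{i,k}-\tilde y_{i,k}\|_1\le1/T.
\end{equation}
All choices, including that of $\lambda$, are made by a fixed rule from $z$ and $\Lambda$.

\paragraph{The tests} Given the current penalty, a test $q$ maps $z$ to vectors $q_0,\dots,q_m\in\mathbb R^K$. The family $\mathcal Q$ contains the following tests, where unspecified vectors are zero.
\begin{itemize}
\item[(T1)] For each arm $b$ and each of the two choices $\sigma:=1$ and $\sigma:=\I\{v>0\}$:
\[
q_0=\frac{\gamma\sigma}{40\Lambda}(x-e_b),\qquad q_i=-\frac{\gamma\sigma}{40\Lambda}\lambda_ie_b\quad(i\in[m]).
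\]
\item[(T2)] For each $i\in[m]$ and each tail $E$: \ $q_i=\beta_1\sum_{k:\,\tilde y_{i,k}\in E}w_{i,k}y_{i,k}$.
\item[(T3)] For each $i\in[m]$, arm $a$ and $\theta\in\{-1,-1+\frac2T,\dots,1\}$: \ $q_i=\beta_2\,x(a)\,\I\{z_i(a)\le\theta\}\,e_a$.
\end{itemize}
Tests (T1) control the regret, and tests (T2) give the bound in terms of $M$. Tests (T3) serve only to retain the rate $\sqrt{KT}$ when $C$ is small. In total, $|\mathcal Q|\le2K+mK^2(T+1)\le3mK^2T$. We write $|q(a)|:=\sum_{i=0}^m|q_i(a)|$ and $\langle q,z\rangle:=\sum_{i=0}^mq_i^\top z_i$, and $\Pi_{\mathcal Z}$ denotes Euclidean projection onto $\mathcal Z$.

\begin{algorithm}[!htp]
\caption{Forecast and Respond with Edge Tests}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $K$, $m$, $\delta$
\State $\Lambda\gets1$, $d\gets0$, $H\gets4(m+1)KT^2$, and $W_1(q)\gets1$ for all $q\in\mathcal Q$
\For{$t\in[T]$}
\State Define $A_t(z):=\sum_qW_t(q)\,q(z)\big/\sum_qW_t(q)$
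\State Set $z^1:=0$ and $z^{k+1}:=\Pi_{\mathcal Z}\big(z^k+A_t(z^k)/T\big)$ for $k\in[H]$
\State Draw $k$ uniformly from $[H]$ and set $z_t:=z^k$
\State Let $x_t$, $v_t$, $\lambda_t$ be the response to $z_t$, and let $q_t:=q(z_t)$ for all $q\in\mathcal Q$
\State Play $a_t\sim x_t$ and observe $o_{t,i}(a_t)$ for $i=0,\dots,m$
\State $Y_t(q)\gets\sum_{i=0}^mq_{t,i}(a_t)\big(o_{t,i}(a_t)-z_{t,i}(a_t)\big)\big/x_t(a_t)$ for all $q\in\mathcal Q$
\State $W_{t+1}(q)\gets W_t(q)\big(1+Y_t(q)\big)+1$ for all $q\in\mathcal Q$
\State $d\gets d+v_t$; if $d\ge2B$, then $\Lambda\gets2\Lambda$ and $d\gets0$
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, the weight $W_t(q)$ is the wealth of a gambler who bets that the forecasts are biased along $q$. The inner iteration finds a random forecast against which the gamblers, taken together, gain almost nothing. The penalty doubles whenever the \emph{forecast} violations add up to $2B$. A round requires polynomially many arithmetic operations and solutions of the convex program~\eqref{eq:response}.

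\subsection{Analysis and Theoretical Guarantees}

Since no gambler becomes rich, the forecasts pass every test on every interval.

\begin{lemma}\label{lem:forecast}
With probability at least $1-\delta$, every test $q$ and interval $I$ satisfy
\[
\sum_{t\in I}\langle q_t,\bar o_t-z_t\rangle\le L+8\sum_{t\in I}\sum_{a\in[K]}\frac{|q_t(a)|^2}{x_t(a)}.
\]
\end{lemma}

For tests (T1), the last term is cancelled by the term $-\gamma/x(b)$ in Lemma~\ref{lem:kkt}. Each doubling of the penalty is then paid for by negative regret collected before it. Let $\kappa:=2\min\{1/\rho,T\}$, with $1/0=\infty$.

\begin{theorem}\label{thm:regret}
With probability at least $1-\delta$, Algorithm~\ref{alg} attains, for all $u\in\Delta_K$ and all intervals $I$,
\[
R_{[T]}(u)\le B+\kappa D_{[T]}(u),\qquad R_I(u)\le2\kappa B+\kappa D_I(u).
\]
Consequently, $R_T\le2B+\kappa\sum_{i}M_i$ with probability at least $1-2\delta$.
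\end{theorem}

For the violation, the function $f$ of Lemma~\ref{lem:dual} is an average of the indicators of the sets $\{f>\tau\}$. On $\mathcal Y$, each of these sets is a union of at most $K^2$ tails, so tests (T2) control it.

\begin{theorem}\label{thm:violation}
With probability at least $1-\delta$, Algorithm~\ref{alg} attains, for all $i\in[m]$ and all intervals $I$,
\[
V_{I,i}\le\min\Big\{M_i(I)+6K\sqrt{TL},\ \ C_i+6\sqrt{KTL}\Big\}+3B\log_2(2\kappa).
\]
\end{theorem}

In particular, suppose that $\bar g_{t,i}=s_{t,i}h_i$ for arbitrary unobserved factors $s_{t,i}\ge0$. Then $R_T=\Ot(\sqrt{KT})$ and $V_T=\Ot(K\sqrt T)$, even if $\rho=0$.

\section{Lower Bounds for Every List of Constraints}\label{sec:lower}

In this section $m=1$. The results apply to larger $m$ by repeating the constraint. Fix any list $G=(g_1,\dots,g_T)$ with margin $\rho\ge0$. A \emph{reordering} of $G$ is an instance without noise, fixed before play, whose constraint vectors are a permutation of $G$ and whose losses are arbitrary. All reorderings share the same $M$, $C$ and $\rho$. The learner may know $G$ and may have full feedback.

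\subsection{The Construction}

Take a partition $J_1,\dots,J_S$ of $[T]$ and strategies $u_1,\dots,u_S$. Split the horizon into consecutive intervals $I_j$ with $|I_j|=|J_j|$. During $I_j$, present the vectors indexed by $J_j$ in uniformly random order, and let $\tilde g_t$ be the vector presented at round $t$. Let $p_t$ be the average of $g_s\I\{g_s^\top u_j>0\}$ over the indices $s\in J_j$ not presented before round $t$. The loss is $\ell_t:=(\one-p_t)/2\in[0,1]^K$.

\begin{lemma}\label{lem:shuffle}
Under this construction, every algorithm satisfies
\[
\E\sum_{t=1}^T[\tilde g_t^\top x_t]^++2\sum_j\E R_{I_j}(u_j)\ \ge\ \sum_jP(\one_{J_j},u_j).
\]
\end{lemma}

The construction has two readings, which give the same joint law of losses and strategies. If the order is drawn in advance, it is a random reordering of $G$, and the first term is the expected violation. If the vectors are drawn as play proceeds, it is one noisy instance, in which $\bar g_t$ is the average of the vectors of the current group not yet presented. This instance is nearly stationary on each $I_j$.

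\subsection{Analysis and Theoretical Guarantees}

A single group already gives a bound that requires nothing of the algorithm.

\begin{theorem}\label{thm:any}
If $\rho>0$, then for every algorithm some reordering of $G$ has $\E[V_T+2R_T]\ge\rho M(G)/(4K)$.
\end{theorem}

For the exact constant we need several groups. A nearly optimal plan may have very many, so we first show that few suffice.

\begin{lemma}\label{lem:few}
Let $\varepsilon\in(0,1/2)$ and $S:=K^2\big(2\lceil\ln(T)/\varepsilon\rceil+1\big)$. There are a partition of $[T]$ into at most $S$ sets $J_j$ and strategies $u_j$ such that $\sum_{t\in J_j}g_t^\top u_j\le0$ for all $j$, and
\[
\sum_jP(\one_{J_j},u_j)\ge(1-2\varepsilon)M(G)-4\sqrt{ST}.
\]
\end{lemma}

A bound on the violation alone needs a regret requirement, since always playing $x^\diamond$ causes no violation. We require a guarantee of the form ``base rate plus corruption'' on each interval.

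\begin{definition}\label{def:responsive}
An algorithm is \emph{$(r,\kappa)$-responsive at margin $\rho$} if the following holds on every instance with margin at least $\rho$. For every fixed interval $I$, vector $h\in[-1,1]^K$ and strategy $u$ with $h^\top u\le0$,
\[
\E R_I(u)\le r+\kappa\,\E\sum_{t\in I}\|\bar g_t-h\|_1 .
\]
\end{definition}

By Theorem~\ref{thm:regret}, Algorithm~\ref{alg} with $\delta=1/T$ is responsive at every margin $\rho$, with $\kappa=2\min\{1/\rho,T\}$ and $r=2\kappa B+1$.

\begin{theorem}\label{thm:sharp}
Let $\varepsilon$ and $S$ be as in Lemma~\ref{lem:few}. For every algorithm that is $(r,\kappa)$-responsive at margin $\rho$, some reordering of $G$ has
\[
\E V_T\ge(1-2\varepsilon)M(G)-2Sr-4(1+\kappa K)\sqrt{ST}.
\]
\end{theorem}

Fix $K$ and $\rho>0$, and let $r=\Ot(\sqrt T)$ and $\kappa=\Ot(1)$. The bound becomes $(1-2\varepsilon)M-\Ot(\sqrt T/\varepsilon)$. For $M>4\sqrt T$, the choice $\varepsilon=T^{1/4}/\sqrt M$ gives $M-\Ot(T^{1/4}\sqrt M)$. For smaller $M$ this bound is trivial.

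This answers our question. Suppose that such an algorithm guarantees $\E V_T\le\Psi(G)+\Ot(\sqrt T)$ for some order-independent function $\Psi$. Then $\Psi(G)\ge M(G)-\Ot\big(\sqrt T+T^{1/4}\sqrt{M(G)}\big)$ for every list $G$ with margin at least $\rho$. By Theorem~\ref{thm:violation}, the choice $\Psi=M$ is attained.

\section{Open Problem: A Joint Measure for Several Constraints}

Like $C$, the masking level treats constraints separately. It therefore charges for changes of one constraint in a region that another constraint already excludes. A joint version would require each group's strategy to be feasible on average for all constraints. The relevant vertices then lie on faces of dimension up to $m$, where convex sets are no longer intervals. We do not know whether this smaller quantity is attainable with coefficient one and an $\Ot(\sqrt T)$ remainder. We also do not know whether the term $K\sqrt T$ next to $M$ can be reduced to $\sqrt{KT}$.

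\begin{thebibliography}{99}\small
\bibitem{abe} N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
\bibitem{aggarwal} V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.
\bibitem{awerbuch} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
\bibitem{bechavod} Y. Bechavod, J. Lu and A. Roth. Online omniprediction with long-term constraints. arXiv:2509.11357, 2025.
\bibitem{bernasconi} M. Bernasconi, M. Castiglioni, A. Celli and F. Fusco. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. NeurIPS, 2024.
\bibitem{generation} G. Farina and J. C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.
\bibitem{farina} G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.
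\bibitem{foster} D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
\bibitem{ucal} R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng. U-calibration: Forecasting for an unknown agent. COLT, 2023.
\bibitem{liu} S. Liu, J. Jiang and X. Li. Non-stationary bandits with knapsacks. NeurIPS, 2022.
\bibitem{lykouris} T. Lykouris, V. Mirrokni and R. Paes Leme. Bandits with adversarial scaling. ICML, 2020.
\bibitem{mannor} S. Mannor, J. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. JMLR, 2009.
\bibitem{noarov} G. Noarov, R. Ramalingam, A. Roth and S. Xie. High-dimensional prediction for sequential decision making. ICML, 2025.
\bibitem{okoroafor} P. Okoroafor, R. Kleinberg and M. Kim. Near-optimal algorithms for omniprediction. FOCS, 2025.
\bibitem{sinha} A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
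\bibitem{chiefari} F. E. Stradi, E. F. Chiefari, M. Castiglioni, A. Marchesi and N. Gatti. Beyond Slater's condition in online CMDPs with stochastic and adversarial constraints. arXiv:2509.20114, 2025.
\bibitem{truly} F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi and N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.
\bibitem{lunghi} F. E. Stradi, A. Lunghi, M. Castiglioni, A. Marchesi and N. Gatti. Learning constrained Markov decision processes with non-stationary rewards and constraints. arXiv:2405.14372, 2024.
\bibitem{vovk} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.
\bibitem{yu} K. Yu, J. Lee and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
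\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}

\paragraph{Non-stationary constraints} Total distance from a fixed model is also used as a measure of non-stationarity in bandits with knapsacks~\citep{liu}. Adversarial rescaling of \emph{rewards} in unconstrained bandits is studied in~\citep{lykouris}. When constraints are observed exactly, Sinha and Vaze~\citep{sinha} obtain $\Ot(\sqrt T)$ regret and positive violation against comparators that are feasible in every round. Our doubling rule adapts their idea that an exponentially growing penalty pays for the regret it causes. That idea is extended to stochastic constraints in~\citep{yu} and to noisy ones in~\citep{aggarwal}, in both cases for violation with cancellation.

\paragraph{Forecasting for decisions} Choosing forecasts so that gamblers cannot profit is defensive forecasting~\citep{vovk}. Responding to forecasts that are unbiased on decision-dependent events is developed in~\citep{noarov}, and applied to long-term constraints in~\citep{bechavod}. Our inner iteration solves an expected variational inequality by online gradient ascent~\citep{zinkevich}, as in Farina and Perdomo~\citep{generation,farina}. The log-barrier response is a form of inverse gap weighting~\citep{abe,foster}. Reducing a large class of one-dimensional tests to thresholds is familiar from~\citep{ucal,okoroafor}. To our knowledge, the masking level, its dual description, the edge tests and the lower bounds for every list are new.

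\section{Omitted Proofs of Section~\ref{sec:warm}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Let $\phi_t:=\|g_t-s_th\|_\infty$. If $h^\top u\le0$, then $[g_t^\top u]^+\le\phi_t$ for all $t$. Otherwise $[g_t^\top u]^-\le\phi_t$ for all $t$. In both cases $c(\pi,u)\le\sum_t\pi(t)\phi_t$, and we sum over the members of a plan.

(ii) The plan whose only member is $(\one,u)$ has value $P(\one,u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For $\tau\in[0,1]$, let $\psi(\tau,y):=[y]^+-\tau y=(1-\tau)[y]^++\tau[y]^-\ge0$. Then $c(\pi,u)=\min_{\tau\in[0,1]}\sum_t\pi(t)\psi(\tau,g_t^\top u)$. Consider plans with one member $(\pi_u,u)$ for each $u\in\mathcal Y$. The payoff below is affine in each of $\pi$ and $\omega$, so the minimax theorem gives
\[
M(G)\ge\max_\pi\min_{\omega\in[0,1]^{\mathcal Y}}\sum_t\sum_{u\in\mathcal Y}\pi_u(t)\,\psi(\omega(u),g_t^\top u)=\min_{\omega\in[0,1]^{\mathcal Y}}\sum_t\max_{u\in\mathcal Y}\psi(\omega(u),g_t^\top u).
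\]
Fix a minimizer $\omega$ on the right, and let $\phi_t$ be the $t$-th summand. Define
\[
f(u):=\min\{\tau\in[0,1]:(1-\tau)\,g_t^\top u\le\phi_t\ \text{ for all }t\}.
\]
Since $\phi_t\ge0$, the admissible values of $\tau$ form a closed interval ending at $1$. Hence, for $\tau\in[0,1]$, the set $\{f\le\tau\}$ equals $\{u:(1-\tau)g_t^\top u\le\phi_t\ \forall t\}$, which is convex.

Let $u\in\mathcal Y$. The value $\omega(u)$ is admissible, so $f(u)\le\omega(u)$. If $g_t^\top u\ge0$, then $\psi(f(u),g_t^\top u)\le\phi_t$ by the definition of $f$. Otherwise $\psi(f(u),g_t^\top u)\le\psi(\omega(u),g_t^\top u)\le\phi_t$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:upper}}

\subsection{Preliminary Results}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
The penalty term in~\eqref{eq:response} is the maximum of $\sum_i\lambda_iz_i^\top y$ over $\lambda\ge0$ with $\|\lambda\|_1\le\Lambda$. Its subgradients at $x$ are therefore the vectors $\sum_i\lambda_iz_i$, for such $\lambda$ with $\sum_i\lambda_iz_i^\top x=\Lambda v$. If $v>0$, this equality forces $\|\lambda\|_1=\Lambda$.

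The minimizer $x$ has positive entries. By first-order optimality, there are such a $\lambda$ and a real $\xi$ with
\[
z_0(b)+\sum_i\lambda_iz_i(b)-\frac{\Lambda\gamma}{x(b)}=\xi\qquad\forall b\in[K].
\]
Averaging with weights $x(b)$ gives $\xi=z_0^\top x+\Lambda v-\Lambda\gamma K$, which yields the stated identity. Its left side is at least $-1-\Lambda\ge-2\Lambda$. Hence $\gamma/x(b)\le\gamma K+2\le3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
\emph{The bets are bounded.} Every test satisfies $|q(a)|\le x(a)/4$. For (T2) and (T3), this follows from $\beta_1,\beta_2\le1/4$. For (T1), it follows from $x(b)\ge\gamma/3$ and
\begin{equation}\label{eq:size}
|q(a)|\le\frac{\sigma\gamma\,x(a)}{40}\quad(a\ne b),\qquad|q(b)|\le\frac{\sigma\gamma}{20}.
\end{equation}
Thus $|Y_t(q)|\le1/2$. Let $\E_t$ condition on the past, the adversary's choice at round $t$, and $z_t$. For a fixed test,
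\[
\mu_t:=\E_tY_t=\langle q_t,\bar o_t-z_t\rangle,\qquad\nu_t:=\E_tY_t^2\le4\sum_a\frac{|q_t(a)|^2}{x_t(a)}.
\]

\emph{The wealth stays small.} We have $\|A_t(z)\|_2\le1$, and $\mathcal Z$ has squared diameter at most $4(m+1)K=H/T^2$. For $y\in\mathcal Z$, nonexpansiveness of the projection gives
\[
\langle A_t(z^k),y-z^k\rangle\le\frac T2\big(\|y-z^k\|_2^2-\|y-z^{k+1}\|_2^2\big)+\frac1{2T}.
\]
So the average of the left side over $k\in[H]$ is at most $1/T$. Apply this with $y=\bar o_t$, which is fixed before $z_t$ is drawn. Writing $n:=|\mathcal Q|$ and $\Omega_t:=\sum_qW_t(q)$, we get $\E\Omega_{t+1}\le(1+1/T)\E\Omega_t+n$. Hence $\E\Omega_{t+1}\le en(t+1)\le2enT$ for $t\le T$.

By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $\Omega_{t+1}\le4enT^2/\delta$ for all $t\le T$. Since $W_t(q)\ge1$, on this event all tests and intervals satisfy
\begin{equation}\label{eq:wealth}
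\prod_{t\in I}(1+Y_t)\le W_{\max I+1}(q)\le4enT^2/\delta.
\end{equation}

\emph{Small wealth implies small bias.} For $|y|\le1/2$, it holds that $(1+y)^{-1}\le1-y+2y^2$. Thus $\E_t[(1+Y_t)^{-1}]\le e^{-\mu_t+2\nu_t}$, and the product $\prod_{t\in I}e^{\mu_t-2\nu_t}/(1+Y_t)$ has expectation at most $1$. With probability at least $1-\delta/2$, this product is at most $2nT^2/\delta$ for all tests and intervals. Multiplying by~\eqref{eq:wealth} gives
\[
\exp\Big(\sum_{t\in I}(\mu_t-2\nu_t)\Big)\le(5nT^2/\delta)^2\le e^L.\qedhere
\]
\end{proof}

For the rest of this appendix, we work on the event of Lemma~\ref{lem:forecast}. An \emph{epoch} is a maximal interval of rounds played with the same penalty.

\begin{lemma}\label{lem:epoch}
Let $I$ be an interval inside an epoch with penalty $\Lambda$. For both choices of $\sigma$ and all $u\in\Delta_K$,
\begin{equation}\label{eq:master}
\sum_{t\in I}\sigma_t\Big(\Lambda v_t+\bar\ell_t^\top(x_t-u)-\sum_i\lambda_{t,i}\,\bar g_{t,i}^\top u\Big)\le\Lambda B.
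\end{equation}
Moreover, the penalty never exceeds $\kappa$, and $1+\sum_{t=1}^Tv_t\le3B\log_2(2\kappa)$.
\end{lemma}

\begin{proof}
For the test (T1) with arm $b$, the bounds~\eqref{eq:size} give
\[
8\sum_a\frac{|q_t(a)|^2}{x_t(a)}\le\frac{8\sigma_t\gamma^2}{1600}\Big(1+\frac4{x_t(b)}\Big)\le\frac{\sigma_t\gamma^2}{40\,x_t(b)}.
\]
Multiply the inequality of Lemma~\ref{lem:forecast} by $40/\gamma$, and evaluate $\langle q_t,z_t\rangle$ by Lemma~\ref{lem:kkt}. This gives
\[
\sum_{t\in I}\sigma_t\bigg(\frac{\bar\ell_t^\top(x_t-e_b)-\sum_i\lambda_{t,i}\bar g_{t,i}(b)}{\Lambda}-\gamma K+\frac\gamma{x_t(b)}+v_t\bigg)\le\frac{40L}\gamma+\sum_{t\in I}\frac{\sigma_t\gamma}{x_t(b)}.
\]
The terms with $1/x_t(b)$ cancel, which proves~\eqref{eq:master} for $u=e_b$. Averaging over $b$ proves it for every $u$.

Now take $\sigma_t=\I\{v_t>0\}$ and $u=x^\diamond$. Whenever $\sigma_t=1$, we have $\|\lambda_t\|_1=\Lambda$. Hence
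\[
\sum_{t\in I}v_t\le B+\sum_{t\in I}\sigma_t(1/\Lambda-\rho).
\]
If $\Lambda\ge\kappa/2=\min\{1/\rho,T\}$, the right side is at most $B+1<2B$, so the penalty is not doubled. Thus $\Lambda\le\kappa$ throughout, and there are at most $\log_2(2\kappa)$ epochs. Each contributes at most $2B+1$ to $\sum_tv_t$. The last claim follows since $B\ge2$.
\end{proof}

\subsection{Regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Use~\eqref{eq:master} with $\sigma_t=1$, together with $\|\lambda_t\|_1\le\kappa$. For an interval $I$ inside an epoch with penalty $\Lambda$, we get
\[
R_I(u)\le\Lambda\Big(B-\sum_{t\in I}v_t\Big)+\kappa D_I(u).
\]
Let the epochs have penalties $1,2,\dots,2^k$. These sum to at most $2\kappa$, so splitting an arbitrary interval along the epochs proves the bound on $R_I(u)$.

Every epoch except the last has $\sum_tv_t\ge2B$. Therefore
\[
R_{[T]}(u)\le2^kB-\sum_{j=0}^{k-1}2^jB+\kappa D_{[T]}(u)=B+\kappa D_{[T]}(u).
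\]
Lemma~\ref{lem:basic}(ii) gives $D_{[T]}(x^*)\le\sum_iM_i$. Finally, by the Azuma--Hoeffding inequality, $\sum_t(\ell_t(a_t)-\bar\ell_t^\top x_t)\le\sqrt{2T\ln(1/\delta)}\le B$ with probability at least $1-\delta$.
\end{proof}

\subsection{Violation}

\begin{proof}[Proof of Theorem~\ref{thm:violation}]
Fix $i$ and $I$. We abbreviate $\bar g_{t,i}$ to $\bar g_t$, and write $x_t=\sum_kw_{t,k}y_{t,k}$ for the edge decomposition used for constraint $i$ at round $t$.

\emph{The bound in terms of $M_i(I)$.} If $\beta_1=1/4$, then $T\le2K^2L$ and the bound exceeds $T$. So assume $\beta_1=K\sqrt{L/(8T)}$.

Apply Lemma~\ref{lem:dual} to the realized list $(\bar g_t)_{t\in I}$ and the grid $\mathcal Y$. For $\tau\in[0,1]$, the function $y\mapsto[y]^+-\tau y$ is $1$-Lipschitz. By convexity and~\eqref{eq:edge},
\begin{align}
[\bar g_t^\top x_t]^+\le\sum_kw_{t,k}[\bar g_t^\top y_{t,k}]^+
&\le\phi_t+\frac1T+\sum_kw_{t,k}f(\tilde y_{t,k})\,\bar g_t^\top y_{t,k}\notag\\
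&\le\phi_t+\frac1T+v_t+\sum_kw_{t,k}f(\tilde y_{t,k})(\bar g_t-z_{t,i})^\top y_{t,k}.\label{eq:round}
\end{align}

For a tail $E$, let $x_t^E:=\sum_{k:\,\tilde y_{t,k}\in E}w_{t,k}y_{t,k}$. Since $0\le x_t^E\le x_t$ coordinatewise, $\sum_ax_t^E(a)^2/x_t(a)\le\|x_t^E\|_1$. Lemma~\ref{lem:forecast} for (T2) then gives
\[
\sum_{t\in I}(\bar g_t-z_{t,i})^\top x_t^E\le\frac L{\beta_1}+8\beta_1\sum_{t\in I}\|x_t^E\|_1 .
\]
This holds for all tails at once, so we may choose them after seeing $f$.

For $\tau\in[0,1]$, the convex set $\{f\le\tau\}$ meets each edge in a possibly empty interval. Hence $\{u\in\mathcal Y:f(u)>\tau\}$ is a disjoint union of at most $2\binom K2\le K^2$ tails. Over disjoint tails, the masses $\|x_t^E\|_1$ sum to at most $1$. It follows that
\[
\sum_{t\in I}\sum_kw_{t,k}\,\I\{f(\tilde y_{t,k})>\tau\}\,(\bar g_t-z_{t,i})^\top y_{t,k}\le\frac{K^2L}{\beta_1}+8\beta_1T\le6K\sqrt{TL}.
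\]
Integrating over $\tau\in[0,1]$ replaces the indicator with $f(\tilde y_{t,k})$. Summing~\eqref{eq:round} over $I$ now gives $V_{I,i}\le M_i(I)+6K\sqrt{TL}+1+\sum_tv_t$.

\emph{The bound in terms of $C_i$.} Let $h$ attain $C_i$. For each arm $a$, let $\theta_a$ be a threshold of (T3) within $1/T$ of $h(a)$. For all reals $y,z,\theta$, checking the cases $z\le\theta$ and $z>\theta$ shows that
\[
[y-z]^+\le\I\{z\le\theta\}(y-z)+|y-\theta|.
\]
Also, $[\bar g_t^\top x_t]^+\le v_t+\sum_ax_t(a)[\bar g_t(a)-z_{t,i}(a)]^+$. Therefore
\[
V_{I,i}\le C_i+1+\sum_tv_t+\sum_a\sum_{t\in I}x_t(a)\,\I\{z_{t,i}(a)\le\theta_a\}\big(\bar g_t(a)-z_{t,i}(a)\big).
\]
By Lemma~\ref{lem:forecast} for (T3), the double sum is at most $KL/\beta_2+8\beta_2T\le6\sqrt{KTL}$.

In both cases, the bound on $1+\sum_tv_t$ from Lemma~\ref{lem:epoch} finishes the proof.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:lower}}

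\subsection{Preliminary Results}

\begin{proof}[Proof of Lemma~\ref{lem:shuffle}]
Let $t\in I_j$. Given the past and $x_t$, the vector $\tilde g_t$ is uniform among the remaining vectors of the group. Since $[g^\top x_t]^+\ge\I\{g^\top u_j>0\}\,g^\top x_t$ for every $g$, we have
\[
\E[\tilde g_t^\top x_t]^+\ge\E\,p_t^\top x_t,\qquad\E[\tilde g_t^\top u_j]^+=\E\,p_t^\top u_j .
\]
Moreover, $2\ell_t^\top(x_t-u_j)=p_t^\top u_j-p_t^\top x_t$. Hence
\[
\E[\tilde g_t^\top x_t]^++2\,\E\,\ell_t^\top(x_t-u_j)\ge\E[\tilde g_t^\top u_j]^+ .
\]
Each vector of the group is presented exactly once, so the right side sums over $I_j$ to $P(\one_{J_j},u_j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Write $M=M(G)$, and start with a plan $(\pi_j,u_j)_j$ of value at least $M-1$.

\emph{Step 1: move to the edges.} Let $h_j:=\sum_t\pi_j(t)g_t$. The function $c(\pi_j,\cdot)$ equals $P(\pi_j,\cdot)$ on $\{u\in\Delta_K:h_j^\top u\le0\}$, and equals $N(\pi_j,\cdot)$ on $\{u\in\Delta_K:h_j^\top u\ge0\}$. Both $P$ and $N$ are convex in $u$. So we can move $u_j$ to a vertex of one of these two polytopes without lowering the value. Then either $u_j$ is an arm, or there are arms $a,b$ with
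\[
u_j=(1-\theta_j)e_a+\theta_je_b,\qquad h_j(a)<0<h_j(b),\qquad h_j^\top u_j=0.
\]
In the second case we say that $j$ has type $(a,b)$.

\emph{Step 2: move to a geometric grid.} Fix a type $(a,b)$ that occurs, and write $u(\theta):=(1-\theta)e_a+\theta e_b$. Let $\bar\pi$ and $\bar h$ be the sums of $\pi_j$ and $h_j$ over this type. Let $\bar\theta\in(0,1)$ solve $\bar h^\top u(\bar\theta)=0$. Then
\[
P(\bar\pi,u(\bar\theta))=N(\bar\pi,u(\bar\theta))=:c_{ab}.
\]
The pairs $(\bar\pi,u(\bar\theta))$ of the different types form a plan, so $\sum_{a,b}c_{ab}\le M$.

Let $k_0:=\lceil\ln(T)/\varepsilon\rceil$, so that $(1-\varepsilon)^{k_0}\le1/T$. Consider the grid consisting of $\bar\theta$ and the points
\[
\bar\theta-\bar\theta(1-\varepsilon)^k,\qquad\bar\theta+(1-\bar\theta)(1-\varepsilon)^k,\qquad k=0,\dots,k_0.
\]
We move each $\theta_j$ of this type to the grid as follows.
\begin{itemize}
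\item If $|\theta_j-\bar\theta|\le1/T$, move it to $\bar\theta$. The value drops by at most $2\|\pi_j\|_1/T$.
\item If $\theta_j<\bar\theta-1/T$, move it to the largest grid point $\theta'\le\theta_j$. Then $\theta_j=(1-\alpha)\theta'+\alpha\bar\theta$ for some $\alpha\in[0,\varepsilon]$, and $h_j^\top u(\theta')\le0$. By convexity and nonnegativity of $P$,
\[
c(\pi_j,u(\theta'))=P(\pi_j,u(\theta'))\ge c(\pi_j,u_j)-\varepsilon P(\pi_j,u(\bar\theta)).
\]
\item If $\theta_j>\bar\theta+1/T$, move it to the smallest grid point $\theta'\ge\theta_j$. The same argument with $N$ shows that the value drops by at most $\varepsilon N(\pi_j,u(\bar\theta))$.
\end{itemize}
Over all types, the total drop is at most $2+2\varepsilon\sum_{a,b}c_{ab}\le2+2\varepsilon M$.

Now merge the members that share a strategy. This cannot lower the value, since $c$ is superadditive in $\pi$. The grid points with $k=0$ are arms, so the new plan has at most $K+K(K-1)(2k_0+1)\le S-1$ members. Its value is at least $(1-2\varepsilon)M-3$.

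\emph{Step 3: round to a partition.} Independently for each $t$, put $t$ into at most one set, choosing $J_j$ with probability $\pi_j(t)$. Then $P(\one_{J_j},u_j)$ has mean $P(\pi_j,u_j)$ and variance at most $\|\pi_j\|_1$, and the same holds for $N$. So the expected value of the plan drops by at most $2\sum_j\sqrt{\|\pi_j\|_1}\le2\sqrt{ST}$. Fix an outcome whose value is at least the expected one.

While a set $J_j$ has $P>N$, remove from it an index $t$ with $g_t^\top u_j>0$. A removal lowers $P$ by at most $1$ and leaves $N$ unchanged. When we stop, $P\le N$, and $P$ is at least the earlier value of $c(\one_{J_j},u_j)$ minus $1$. Over the nonempty sets, this loses at most $\min\{S,T\}\le\sqrt{ST}$.

Put all unassigned indices into one last set with strategy $x^\diamond$, which is feasible in every round. Since $3\le\sqrt{ST}$, the claim follows.
\end{proof}

\subsection{Arbitrary Algorithms}

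\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $h:=\sum_tg_t$. Let $F^-$, $F^0$ and $F^+$ be the subsets of $\Delta_K$ on which $h^\top u\le0$, $h^\top u=0$ and $h^\top u\ge0$. Set $\Gamma:=\max_{u\in F^-}P(\one,u)$.

Apply Lemma~\ref{lem:shuffle} with one group and a maximizer $u$. This strategy is feasible on average in every reordering, so $\E R_T\ge\E R_{[T]}(u)$. Thus $\E[V_T+2R_T]\ge\Gamma$ for a random reordering, and hence for some fixed one. It remains to prove that $M(G)\le4K\Gamma/\rho$.

Let $\phi_t$ be the larger of $\max_{u\in F^-}[g_t^\top u]^+$ and $\max_{u\in F^+}[g_t^\top u]^-$, where a maximum over an empty set is zero. As in Lemma~\ref{lem:basic}(i), $M(G)\le\sum_t\phi_t$. Both maxima are attained at vertices, which are arms or points of $F^0$. Therefore
\[
M(G)\le\sum_t\max_{u\in F^0}|g_t^\top u|+\sum_{a:\,h(a)\le0}P(\one,e_a)+\sum_{a:\,h(a)>0}N(\one,e_a).
\]

Every nonempty compact subset of $\mathbb R^K$ contains at most $K$ points such that each of its elements is a linear combination of them with coefficients in $[-1,1]$. This is a barycentric spanner~\citep{awerbuch}. If $F^0$ is nonempty, take such points $u^k\in F^0$. Each has $\sum_t|g_t^\top u^k|=2P(\one,u^k)\le2\Gamma$, so the first sum is at most $2K\Gamma$.

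If $h(a)\le0$, then $P(\one,e_a)\le\Gamma$. If $h(a)>0$, choose $\alpha\in(0,1)$ such that $u':=\alpha e_a+(1-\alpha)x^\diamond\in F^0$. Since $h(a)\le T$ and $h^\top x^\diamond\le-\rho T$, we have $\alpha\ge\rho/2$. Since $g_t^\top x^\diamond\le0$ for all $t$,
\[
\alpha N(\one,e_a)\le N(\one,u')=P(\one,u')\le\Gamma.
\]
Each arm thus contributes at most $2\Gamma/\rho$, and $M(G)\le2K\Gamma+2K\Gamma/\rho\le4K\Gamma/\rho$.
\end{proof}

\subsection{Responsive Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Run the construction with the nonempty groups and the strategies of Lemma~\ref{lem:few}. Let $h_j$ be the average of the vectors indexed by $J_j$, so that $h_j^\top u_j\le0$.

First read the construction as one noisy instance. Each $\bar g_t$ is an average of vectors of $G$, so the margin is at least $\rho$. When $k$ indices of $J_j$ remain, they form a uniformly random $k$-subset. Each coordinate of $\bar g_t-h_j$ then has mean zero and variance at most $1/k$. Hence
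\[
\E\sum_{t\in I_j}\|\bar g_t-h_j\|_1\le\sum_{k=1}^{|J_j|}\frac K{\sqrt k}\le2K\sqrt{|J_j|}.
\]
Definition~\ref{def:responsive} and the Cauchy--Schwarz inequality give $\sum_j\E R_{I_j}(u_j)\le Sr+2\kappa K\sqrt{ST}$.

Now read the construction as a random reordering of $G$. The joint law of losses and strategies is the same, so the expected regrets are the same. Lemmas~\ref{lem:shuffle} and~\ref{lem:few} yield
\[
\E V_T\ge(1-2\varepsilon)M(G)-4\sqrt{ST}-2Sr-4\kappa K\sqrt{ST}.
\]
Some fixed reordering attains at least this average.
\end{proof}

\end{document}
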